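# Fundamental Limits of Multiclass Classification with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-dimensional theory predicts the test error of many specific classifiers on correlated features. Sharp limits that apply to *all* classifiers, however, typically assume that the covariance is known, or that the signal is unrelated to it. We determine the smallest achievable test error when the eigenvectors of the covariance are unknown and the signal is aligned with them in an arbitrary way. The result covers the Gaussian mixture model, the multinomial logit model and other log-concave models. It allows any fixed number of classes, any class priors and error costs, any spectrum in a compact subset of $(0,\infty)$, and any ratio of dimension to sample size. The answer is given by the unique solution of one matrix equation, and a single polynomial-time algorithm attains it without knowing the spectrum or the alignment. The main difficulty is the lower bound, which must account for order $d^2$ unknown parameters that cannot be estimated consistently. We overcome it by showing that the posterior is approximately invariant under rotations inside narrow spectral windows of the sample covariance. As applications, we find least favorable covariances and compute the exact value of unlabeled data.

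## 1 Introduction

Features in practical classification tasks are correlated, and the directions that separate the classes are usually related to these correlations. They may lie among the leading principal components, or be hidden among the trailing ones. When the dimension $d$ is comparable to the sample size $n$, the principal components cannot be estimated accurately. A classifier must then learn the signal and the geometry of the features from the same insufficient data.

Thrampoulidis, Oymak and Soltanolkotabi [TOS20] computed the exact errors of class averaging and least-squares (LS) for isotropic multiclass data. They found that the better of the two depends on the model, and they asked what the best accuracy of any algorithm is, and which algorithm attains it. We take up these questions for correlated features. *What is the smallest total or class-wise error for a given spectrum and a given alignment of the signal? Can one algorithm attain it without knowing either? Which covariance is the hardest? How much do unlabeled samples help?*

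**Contributions.**

- We give an exact formula for the optimal test error (Theorem 3.1). The label model enters through one matrix function and the covariance through another. The error is determined by the unique fixed point of their composition.

- We construct one algorithm that attains the formula for every spectrum and alignment. We prove a matching lower bound that places no restriction on the form or running time of the classifier.

- We derive the minimax error under a bound on the condition number (Corollary 3.2), an explicit formula for Gaussian mixtures (Corollary 4.1), and the optimal semi-supervised error for the multinomial logit model (Corollary 5.1).

**Related Work.** Exact asymptotics are available for convex multiclass estimators [TOS20, L+21, GMH26], and for ridge methods with general covariance and alignment [DW18, WX20, RMR21]. These results concern particular families of estimators. The same holds for the bound over convex losses in binary models [TPT20].

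Exact limits over all algorithms are known for isotropic features [B+19, A+18, C+22, TOS20, L+21]. For rotationally invariant designs with a signal drawn independently of the design, see [M+20, ZJVM26]. In those settings the learner has no need to infer the covariance. For unknown covariance, [CZ19, MNS21] give minimax rates without sharp constants.

We use several existing ideas. The function $C$ in (3.3) is a form of the eigenvector overlap of Ledoit and Péché [LP11]. Our iteration is an instance of expectation-consistent, or vector, approximate message passing [OW05, MP17, RSF19], and we analyze it by the conditioning method of [RSF19, T20]. The lower bound uses the cavity method [Tal11] and pinning [Mon08, RT12]. Low-rank priors on the covariance that make classical procedures Bayes go back to Kiefer and Schwartz [KS65]. The new ingredients are described in Section 6.

**Notation.** Data matrices have one row per sample. We write $\|\cdot\|$ for the Euclidean and Frobenius norms. For a symmetric matrix $A$, $\mathbf 1_J(A)$ is its spectral projector on $J\subset\mathbb R$ and $A_+$ is its positive part. The standard Gaussian density is $\varphi$, and $\xi$ denotes an independent standard Gaussian vector.

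## 2 Problem formulation

### 2.1 Data models

A *label model* is a joint density $p(z,y)$ of a latent vector $z\in\mathbb R^r$ and a label $y\in[k]$.

**Assumption 1.** We have $\mathbb E\,zz^T=I$, and the class means $\mathbb E[z\mid y]$ span $\mathbb R^r$. Each $p(\cdot,y)$ is positive and $C^2$, with $I\preceq-\nabla_z^2\log p\preceq\Lambda I$ for a constant $\Lambda$.

An *instance* is a pair $(\Sigma,\Theta)$, where $\Sigma\succ0$ is $d\times d$ and $\Theta\in\mathbb R^{d\times r}$ has orthonormal columns. The feature vector is
$$x=\Sigma^{1/2}\big(\Theta z+(I-\Theta\Theta^T)\xi\big).\tag{2.1}$$
Thus $\mathbb E\,xx^T=\Sigma$, and $z=W^Tx$ for $W=\Sigma^{-1/2}\Theta$. We call $\Sigma$ the covariance, although it is not centered. Both models of [TOS20] have this form, now with arbitrary correlations.

**Gaussian Mixture Model (GMM).** Class $\ell$ has probability $\pi_\ell>0$ and law $\mathcal N(\bar x_\ell,\Sigma_0)$. Write
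$$\Sigma_0^{-1/2}\Big(\sum_\ell\pi_\ell\bar x_\ell\bar x_\ell^T\Big)\Sigma_0^{-1/2}=UBU^T,\qquad U^TU=I_r,\quad B\succ0 .$$
Take $z=(I+B)^{-1/2}U^T\Sigma_0^{-1/2}x$. Given $y$, this vector is Gaussian with precision $I+B$, so Assumption 1 holds.

**Multinomial Logit Model (MLM).** Here $x\sim\mathcal N(0,\Sigma)$ and $\mathbb P(y=\ell\mid x)\propto e^{\langle w_\ell,x\rangle}$. Let $\Theta$ span the vectors $\Sigma^{1/2}(w_\ell-w_k)$. The Hessian bounds hold because log-sum-exp is convex with bounded Hessian. The class means span by Gaussian integration by parts, since the mean Jacobian of the softmax has rank $k-1$.

### 2.2 Classification algorithms and test error

An algorithm maps $n$ independent training pairs and a test feature vector to a decision $\hat y$ in a finite set, usually $[k]$. It may be randomized and may use $p$. Fix a cost $c(y,\hat y)\ge0$ and set
$$\mathrm{Err}(\Sigma,\Theta)=\mathbb E\,c(y,\hat y),\qquad \overline{\mathrm{Err}}(\Sigma,\Theta)=\mathbb E_O\,\mathrm{Err}(O\Sigma O^T,O\Theta),$$
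where $O$ is a Haar orthogonal matrix. Suitable costs give the total error and every weighted sum of class-wise errors.

The average $\overline{\mathrm{Err}}$ expresses that the eigenvectors are unknown. It equals $\mathrm{Err}$ for every *rotation-invariant* algorithm. Examples are class averaging, weighted LS, ridge-regularized cross-entropy, radial kernel methods, and fully connected networks trained by gradient descent from an isotropic Gaussian initialization [Ng04].

### 2.3 High-dimensional regime

**Assumption 2.** The label model is fixed and $d/n\to\gamma\in(0,\infty)$. The spectrum of $\Sigma$ lies in a fixed interval $[\sigma_-,\sigma_+]\subset(0,\infty)$. Its empirical distribution converges weakly to $H$, and the matrix-valued measure $J\mapsto\Theta^T\mathbf 1_J(\Sigma)\Theta$ converges weakly to $\nu$.

We call $(H,\nu)$ the *profile*. The measure $\nu$ has total mass $I_r$ and describes the alignment. By compactness, both limits exist along a subsequence of any sequence of instances.

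## 3 The optimal test error

### 3.1 The formula

For an $r\times r$ matrix $R\succeq0$, consider the noisy observation $h=Rz+R^{1/2}\xi$ of the latent vector. Define
$$\mathcal E(R)=\min_{\hat y(\cdot)}\mathbb E\,c(y,\hat y(h)),\qquad M(R)=\mathbb E\,\mathrm{Cov}(z\mid h,y),\qquad \Delta(R)=M(R)^{-1}-I-R.\tag{3.1}$$
The function $\mathcal E$ is continuous and nonincreasing in the semidefinite order.

Next, for $\zeta\in\mathbb C^+$ let $m(\zeta)$ be the unique solution in $\mathbb C^+$ of the Marchenko–Pastur equation
$$\zeta=-\frac1m+\gamma\int\frac{\sigma\,H(d\sigma)}{1+\sigma m}.\tag{3.2}$$
It is the Stieltjes transform of a compactly supported probability measure $\mu$ on $[0,\infty)$. It extends continuously to real $\lambda\neq0$, and $\mu$ has density $\operatorname{Im}m(\lambda)/\pi$ on $(0,\infty)$ [SC95]. Where this density is positive, put
$$C(\lambda)=\int\frac{\nu(d\sigma)}{|1+\sigma m(\lambda)|^2}\succ0,\tag{3.3}$$
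and put $C=0$ elsewhere, including at $\lambda=0$. With $g(C,\Delta)=C(I+\Delta C)^{-1}$, define
$$F(\Delta)=\int g(C(\lambda),\Delta)\,\mu(d\lambda),\qquad \Psi(\Delta)=F(\Delta)^{-1}-I-\Delta.\tag{3.4}$$

**Theorem 3.1.** *Let Assumptions 1 and 2 hold.*

*(i) The equation*
$$R=\Psi(\Delta(R))\tag{3.5}$$
*has exactly one solution $R_\star=R_\star(H,\nu)\succeq0$. Its iterates from $R=0$ increase to $R_\star$.*

*(ii) There is a rotation-invariant, polynomial-time algorithm, depending only on $p$ and $c$, such that along every sequence of instances*
$$\limsup\mathrm{Err}(\Sigma,\Theta)\le\mathcal E(R_\star).$$

*(iii) Suppose that $\operatorname{tr}\nu\le C_0H$ for some constant $C_0$. Then, along every sequence of instances with profile $(H,\nu)$, every algorithm satisfies*
$$\liminf\overline{\mathrm{Err}}(\Sigma,\Theta)\ge\mathcal E(R_\star).$$
*For an arbitrary profile, there is a sequence of instances with that profile along which the same bound holds for every algorithm.*

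Thus $\mathcal E(R_\star)$ is the exact asymptotic minimax error for every profile. When the alignment has a bounded density, no rotation-invariant algorithm beats it on any individual sequence. The algorithms in (iii) may know $(H,\nu)$, so adapting to the profile costs nothing. In (ii), an integral over $\mathbb R^r$ counts as one operation.

### 3.2 An optimal classifier

The basic routine has three parameters: a fraction $\delta\in(0,1)$, a finite partition of $\mathbb R$ into cells $J$, and a number of steps $T$.

Stack the training features and the test feature into a matrix $X$ with $N$ rows. Replace the labels of $\lceil\delta N\rceil$ rows, including the test row, by a symbol $*$. Call the resulting labels $\tilde y_i$. Set $P_J=\mathbf 1_J(XX^T/N)$ and $\mu_J=\operatorname{tr}P_J/N$.

Let $\eta_R(h,y)$ be the mean of the density proportional to $p(z,y)e^{h^Tz-z^TRz/2}$. Put $\eta_R(h,*)=(I+R)^{-1}h$ and $M_\delta(R)=(1-\delta)M(R)+\delta(I+R)^{-1}$. Starting from $h^0=0$ and $R_0=0$, compute matrices $u^t,h^t\in\mathbb R^{N\times r}$ by
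$$\begin{aligned}
u_i^t&=M_\delta(R_t)^{-1}\eta_{R_t}(h_i^t,\tilde y_i)-h_i^t, &\Delta_t&=M_\delta(R_t)^{-1}-I-R_t,\\
h^{t+1}&=\sum_JP_Ju^t\big(g(C_J,\Delta_t)F_t^{-1}-I\big), &R_{t+1}&=(F_t^{-1}-I-\Delta_t)_+ ,
\end{aligned}\tag{3.6}$$
where $F_t=\sum_J\mu_J\,g(C_J,\Delta_t)$. The alignment is estimated from the labels by
$$C_J=\Big[\Delta_0^{-1}\Big(\frac{(u^0)^TP_Ju^0}{\operatorname{tr}P_J}-\Delta_0\Big)\Delta_0^{-1}\Big]_+ .\tag{3.7}$$

Let $h$ be the test row of the final iterate. Output $\hat y$ with probability proportional to $\exp(-\mathbb E[c(y,\hat y)\mid h]/\delta)$, computed in the channel (3.1) with $R=R_T$. If a required inverse does not exist, output anything. The full algorithm chooses the three parameters on $\lceil\sqrt n\rceil$ held-out samples.

### 3.3 The least favorable covariance

Call $p$ *isotropic* if $M(\alpha I)$ is a multiple of $I$ for all $\alpha\ge0$. This holds when $r=1$. By symmetry, it also holds for the GMM and MLM with balanced, orthogonal, equal-energy classes.

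**Corollary 3.2.** *The minimax error over all instances with $\kappa^{-1}I\preceq\Sigma\preceq I$ converges to $\sup\mathcal E(R_\star(H,\nu))$, the supremum being over profiles on $[\kappa^{-1},1]$.*

*Suppose that $\kappa(1-\gamma)\ge1$, or that $p$ is isotropic. Then the supremum is attained at $H=\delta_1$, $\nu=\delta_sI$, where $s=\max\{\kappa^{-1},1-\gamma\}$. The corresponding $R_\star$ solves*
$$M(R)=\big(s^2I+(1-\gamma)R\big)(R+sI)^{-2}.\tag{3.8}$$

In these cases the hardest covariance is the identity with the variance of the signal subspace lowered to $s$. For $\gamma<1$, the minimax error is constant for $\kappa\ge1/(1-\gamma)$, whatever the label model.

## 4 Results for the Gaussian Mixture Model

In the GMM we have $M(R)=(I+B+R)^{-1}$, so $\Delta(R)=B$ for all $R$. Equation (3.5) is therefore solved in one step.

**Corollary 4.1.** *For the GMM with any priors, means and common covariance, Theorem 3.1 holds with*
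$$R_\star=\Big(\int C(\lambda)\big(I+BC(\lambda)\big)^{-1}\mu(d\lambda)\Big)^{-1}-I-B.$$

Consider balanced classes whose means are orthogonal, with squared norm $k\beta$ in the metric $\Sigma_0^{-1}$. Then $B=\beta I$. If $R_\star=\alpha I$, the optimal total error is
$$\mathbb P\Big\{G_0+\max_{1\le j<k}G_j\ge u\Big\},\qquad u^2=\frac{k\beta\alpha}{1+\alpha+\beta},$$
where the $G_j$ are independent standard Gaussians.

For $\Sigma_0=I$ the profile is $(\delta_1,\delta_{1+\beta}I)$. Formula (D.1) gives $\alpha=\beta(1+\beta)/\gamma$ and $u^2=k\beta^2/(\beta+\gamma)$. This is the error of class averaging, which [TOS20] showed to be Bayes optimal in this case.

When $\kappa(1-\gamma)\ge1$, the least favorable profile gives $\alpha=(1-\gamma)\beta/\gamma$, and $u$ shrinks by the factor $\sqrt{1-\gamma}$. This is the error of LS in [TOS20]. The gap between their two classifiers is thus exactly the worst-case price of not knowing the covariance.

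## 5 Results for the Multinomial Logit Model

If the regressors are isotropic and independent of $\Sigma$, then $\nu(d\sigma)\propto\sigma H(d\sigma)I$. Multiplying (3.2) by $m$ and taking imaginary parts gives $C(\lambda)\propto\lambda I$. The optimal linear step is then ridge regression. Other alignments call for the filters $g(C(\lambda),\Delta)$, which (3.7) learns from the data.

In the MLM, unlabeled samples are informative only through $\Sigma$. Theorem 3.1 measures their value exactly.

**Corollary 5.1.** *Suppose that each of $N$ samples from the MLM is labeled independently with probability $\theta\in(0,1]$, and that $d/(\theta N)\to\gamma$. Then Theorem 3.1 and Corollary 3.2 hold with $\gamma$ replaced by $\theta\gamma$ and $M(R)$ replaced by $\theta M(R)+(1-\theta)(I+R)^{-1}$.*

*In particular, if $\kappa(1-\theta\gamma)\ge1$, the minimax error converges to $\mathcal E(R)$, where*
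$$M(R)=\big((1-\theta\gamma)I+(1-\gamma)R\big)\big(R+(1-\theta\gamma)I\big)^{-1}(R+I)^{-1}.\tag{5.1}$$

As $\theta\to0$, (5.1) becomes (3.8) with $s=1$, the equation for known isotropic covariance. For $\theta=1$ and $k=2$, it is the equation with which [TPT20] bounds the performance of convex losses, their effective noise variance being $1/R$.

## 6 Proof outline: key ideas and challenges

Part (i) of Theorem 3.1 follows from monotonicity and a scaling inequality (Appendix A). Part (ii) is a state evolution argument (Appendix B). For part (iii) we must analyze the posterior of a $d\times d$ rotation (Appendix C). We proceed in four steps.

**Step I: Adding a pool of unlabeled samples.** The usual cavity method removes one sample and treats it as independent of the posterior. Here a single feature vector can change the log-posterior by order $\sqrt d$, so its effect is not a small perturbation. We instead remove only the label, and hide the feature vector in a pool of about $\sqrt n$ unlabeled ones.

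**Step II: The cavity field is Gaussian.** The posterior sees the pool only through its second-moment matrix. The test point is therefore a random projection of the pool, which makes the relevant linear statistics jointly Gaussian.

**Step III: Rotations inside spectral windows.** We integrate by parts along rotations that mix sample eigenvectors whose eigenvalues differ by at most $2^{-j}$. The unknown covariance then appears only through a commutator with the sample covariance. The obvious bound on this term has the same order as the main terms. However, the normalized commutators are square-summable over the scales $j$, so they vanish at fine scales.

**Step IV: Closing the equations.** Steps II and III give two linear relations between the spectral measures of the posterior mean and the posterior score. Together they force (3.5).

## 7 Future Directions

Our algorithm uses the label model $p$, and we have not treated its estimation. For alignments without a bounded density, the lower bound is proved along some sequence with the given profile; whether it holds along every sequence remains open. Without log-concavity, (3.5) may have several solutions, and a computational gap may appear. Class-dependent covariances and a growing number of classes are also outside the present analysis.

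## A Preliminaries

### A.1 The fixed point: proof of Theorem 3.1(i)

**Lemma A.1.** *The maps $\Delta$ and $\Psi$ are nondecreasing. Theorem 3.1(i) holds, and every $R\succeq0$ with $R\preceq\Psi(\Delta(R))$ satisfies $R\preceq R_\star$.*

**Proof.** *Bounds.* Let $V=\mathrm{Cov}(z\mid h,y)$. The Cramér–Rao and Brascamp–Lieb inequalities give
$$(\Lambda I+R)^{-1}\preceq V\preceq(I+R)^{-1}.\tag{A.1}$$
Hence $0\preceq\Delta(R)\preceq(\Lambda-1)I$. Since the class means span, $M(0)\prec I$ and $\Delta(0)\succ0$.

The identity
$$v^Tg(C,\Delta)v=\min_w\big\{(v-\Delta w)^TC(v-\Delta w)+w^T\Delta w\big\}\tag{A.2}$$
shows that $g$ is concave and nondecreasing in $C$. Lemma A.2(c) below gives $\int C\,d\mu\preceq I$. Therefore $0\prec F(\Delta)\preceq(I+\Delta)^{-1}$ and $\Psi\succeq0$.

*Monotonicity.* The derivative of $M$ in a direction $A$ is $-\mathbb E[VAV]$ [PP09]. For $A\succeq0$, the derivative of $\Delta$ is thus
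$$M^{-1}\,\mathbb E[(V-M)A(V-M)]\,M^{-1}\succeq0 .$$
The derivative of $F$ is $-\int gAg\,d\mu$, so the same argument applies to $\Psi$. The iterates from $0$ are therefore increasing and bounded. By continuity they converge to a fixed point $R_\star$.

*Uniqueness.* Write $P=I+R$ and $\mathcal T(P)=I+\Psi(\Delta(P-I))$. For $t\ge1$, (A.1) gives
$$\frac d{dt}\big[tM(tP-I)\big]=\mathbb E[V-V(tP)V]\succeq0,\qquad \frac d{dt}\big[tF(t\Delta)\big]=\int_{C\ne0}gC^{-1}g\,d\mu\succ0 .$$
For $t>1$ it follows that $\Delta(tP-I)\preceq t\Delta(P-I)$ and $I+\Psi(t\Delta)\prec t(I+\Psi(\Delta))$. Hence $\mathcal T(tP)\prec t\,\mathcal T(P)$.

Suppose $P\preceq\mathcal T(P)$, and let $t$ be minimal with $P\preceq tP_\star$, where $P_\star=I+R_\star$. If $t>1$, then $P\preceq\mathcal T(tP_\star)\prec tP_\star$, a contradiction. So $R\preceq R_\star$. Every fixed point also dominates the iterates from $0$, and therefore equals $R_\star$. ∎

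### A.2 Spectral measures

Let $X$ have $N$ independent rows of the form (2.1), with $d/N\to\gamma$. We allow $o(N)$ of the latent vectors to be standard Gaussian instead of following $p$. Put $Z=XW$, $K=XX^T/N$ and $\hat\Sigma=X^TX/N$, and define
$$\mu_N(J)=\tfrac1N\operatorname{tr}\mathbf 1_J(K),\qquad \rho_N(J)=\tfrac1NZ^T\mathbf 1_J(K)Z=W^T\hat\Sigma\,\mathbf 1_J(\hat\Sigma)W .$$

**Lemma A.2.**

*(a) Given $Z$ and the labels, $UX$ has the same law as $X$ for every orthogonal $U$ with $UZ=Z$.*

*(b) If a sequence of events determined by $\hat\Sigma$ has probability tending to zero for Gaussian rows, then it does so for the rows above.*

*(c) We have $\|K\|_{\rm op}\le\mathrm{const}$ with probability tending to one. Moreover $\mu_N\to\mu$ and $\rho_N\to\rho$ weakly in probability, where $\rho(\mathbb R)=I$ and*
$$\int\frac{\rho(d\lambda)}{\lambda-\zeta}=\int\frac{m(\zeta)}{1+\sigma m(\zeta)}\,\nu(d\sigma).\tag{A.3}$$
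*The absolutely continuous part of $\rho$ with respect to $\mu$ is $C\mu$.*

**Proof.** Part (a) is the rotation invariance of the Gaussian term in (2.1).

By the same invariance, the law of $\hat\Sigma$ given $Z$ depends only on $Z^TZ$. We use Prokhorov's theorem: if some convolution power of a law with finite covariance has a density, its normalized sums converge to a Gaussian in total variation (see [BC16]). Apply it to the symmetric matrices $z_iz_i^T$, which have mean $I$ under both $p$ and $\varphi$. Both limits are nondegenerate, so the two laws of $Z^TZ$ are mutually contiguous. This proves (b).

For (c) we may now assume Gaussian rows. The norm bound and $\mu_N\to\mu$ are classical. For $t>0$ and bounded deterministic vectors $v,w$, it is known [RM11] that
$$v^T\big[t(\hat\Sigma+tI)^{-1}-(I+m(-t)\Sigma)^{-1}\big]w\to0 .$$
Taking columns of $W$ gives (A.3) at $\zeta=-t$, and hence everywhere by analyticity.

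Since $\operatorname{Im}\frac m{1+\sigma m}=\frac{\operatorname{Im}m}{|1+\sigma m|^2}$, Stieltjes inversion gives $\rho=C\mu$ on the open set $\{\lambda>0:\operatorname{Im}m(\lambda)>0\}$. The measure $\mu$ is carried by this set and $\{0\}$. Finally, (A.3) is bounded by $I/\sigma_-$ for $\zeta<0$, so $\rho(\{0\})=0$. ∎

### A.3 An algebraic identity

**Lemma A.3.** *Let $\mathbb E\,zz^T=I$ and $v=Az+e$, where $\mathbb E\,ez^T=0$ and $\mathbb E\,ee^T=A$. Suppose that $z-\hat z$ is orthogonal in $L^2$ to $\hat z$ and to $v$, and has second moment $M\succ0$. Put $A'=M^{-1}-I-A$. Then $v'=M^{-1}\hat z-v$ equals $A'z+e'$, where*
$$\mathbb E\,e'z^T=0,\qquad\mathbb E\,e'e^T=0,\qquad\mathbb E\,e'e'^T=A' .$$

**Proof.** We have $\mathbb E\,\hat zz^T=\mathbb E\,\hat z\hat z^T=I-M$, $\mathbb E\,\hat zv^T=A$ and $\mathbb E\,vv^T=A^2+A$. Expanding gives $\mathbb E\,v'z^T=A'$, $\mathbb E\,v'v^T=A'A$ and $\mathbb E\,v'v'^T=A'^2+A'$. These identities are equivalent to the claim. ∎

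## B Achievability: proof of Theorem 3.1(ii)

### B.1 State evolution

Call a partition *admissible* if every cell is a finite union of intervals, has positive $\mu$-mass, and has no atom of $\mu$ or $\rho$ on its boundary. Let $R_t,\Delta_t$ be the deterministic sequences given by (3.6) with $\mu_J=\mu(J)$ and $C_J=\rho(J)/\mu(J)$.

**Lemma B.1.** *For an admissible partition and each fixed $t$, the empirical law of $(z_i,y_i,\tilde y_i,h_i^t)$ converges in probability to the law of $(z,y,\tilde y,R_tz+R_t^{1/2}\xi)$. Here $\tilde y$ is $y$ erased independently with probability $\delta$. The estimates (3.7) are consistent.*

**Proof.** We first run (3.6) with the limiting values of $\mu_J$ and $C_J$. All its maps are Lipschitz, because the Jacobian of $\eta_R(\cdot,y)$ is the covariance in (A.1).

By Lemma A.2(a), we may write $P_J=UP_J^0U^T$, where $U$ is conditionally Haar among the orthogonal matrices that fix $Z$. Put
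$$e^t=u^t-Z\Delta_t,\qquad v^t=U^Te^t,\qquad w^t=\sum_JP_J^0(Z\Delta_t+v^t)A_J^t,$$
where $A_J^t=g(C_J,\Delta_t)F_t^{-1}-I$. Then $h^{t+1}=Uw^t$ and $\sum_J\mu_JA_J^t=0$. Below, inner products are divided by $N$.

We reveal $U$ one column query at a time. Given the pairs revealed so far, $U$ is Haar between the orthogonal complements of their spans. Suppose that their Gram matrix has a nonsingular limit and that the inner products of a new query converge. Then, up to $o_P(\sqrt N)$, the answer is the image of the limiting projection of the query, plus a fresh i.i.d. Gaussian vector with the variance of the residual. The same holds for $U^T$.

If a limiting residual is zero, we do not make the query and continue with the projection instead. This keeps the limiting Gram matrix nonsingular. By the Lipschitz property, it changes later iterates by $o_P(\sqrt N)$.

We prove two claims by induction.

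- $(\mathrm A_t)$ The empirical law of $(z_i,y_i,\tilde y_i,h_i^0,\dots,h_i^t)$ converges in Wasserstein-2 distance. In the limit $h^j=R_jz+\xi_j$, where the $\xi_j$ are centered, jointly Gaussian, independent of $(z,y,\tilde y)$, and $\mathrm{Cov}\,\xi_j=R_j$.
- $(\mathrm B_t)$ Up to $o_P(\sqrt N)$, the matrix $(v^0,\dots,v^t)$ has i.i.d. centered Gaussian rows independent of $Z$ and the $P_J^0$. The rows of $v^j$ have covariance $\Delta_j$.

Claim $(\mathrm A_0)$ is the law of large numbers. Note that $(\mathrm B_t)$ gives, for $j,l\le t$,
$$(v^j)^TP_J^0Z/N\to0,\qquad (v^j)^TP_J^0v^l/N\to\mu_J\lim\,(v^j)^Tv^l/N .\tag{B.1}$$
Since $\sum_J\mu_JA^l_J=0$, each $v^j$ is then asymptotically orthogonal to $Z$ and to each $w^l$.

Assume $(\mathrm A_t)$ and $(\mathrm B_{t-1})$. Apply Lemma A.3 with $v=h^t$ and $\hat z=\eta_{R_t}(h^t,\tilde y)$. The limit of $e^t$ has second moment $\Delta_t$ and is orthogonal to $z$ and $\xi_t$. It is also orthogonal to every $\xi_j$, because $\xi_j$ is a linear function of $\xi_t$ plus independent noise. The earlier $e^j$ are asymptotically orthogonal to $Z,h^1,\dots,h^t$ by (B.1). So the limiting projection of $e^t$ involves only $e^0,\dots,e^{t-1}$, and $(\mathrm B_t)$ follows.

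By (B.1), the inner products of $w^t$ converge, and its limiting projection involves only $Z,w^0,\dots,w^{t-1}$. So $h^{t+1}$ is a linear combination of $Z,h^1,\dots,h^t$ and fresh Gaussian noise.

To identify its second moments, consider the following mixture. A cell $J$ is drawn with probability $\mu_J$. Given $J$, we take $z\sim\mathcal N(0,C_J)$, $v=\Delta_tz+\Delta_t^{1/2}\xi$ and $\hat z=g(C_J,\Delta_t)v$. Then $\mathbb E\,zz^T=I$, and $\hat z$ is the posterior mean, with error matrix $F_t$. By (B.1), the limiting inner products of $(Z,w^t)$ are the second moments of $(z,F_t^{-1}\hat z-v)$. Lemma A.3 now gives $(\mathrm A_{t+1})$.

Finally, (B.1) gives $(u^0)^TP_Ju^0/N\to\mu_J(\Delta_0C_J\Delta_0+\Delta_0)$, so (3.7) is consistent. The derivative of $\eta_R(h,\tilde y)$ in $R$ is $O(1+\|h\|)$, by strong log-concavity. Using the estimated parameters therefore changes each iterate by $o_P(\sqrt N)$. ∎

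### B.2 Choice of the parameters

The test row is exchangeable with the other erased rows, and the output probabilities are continuous in $(h,R)$. By Lemma B.1, the limiting error of the routine is at most $\mathcal E(R_T)+O(\delta)$.

Draw $\vartheta$ uniformly from $[0,1]$. Almost surely, no point of $\mathbb Q+\vartheta$ is an atom of $\mu$ or $\rho$. Take nested finite interval partitions with endpoints in this set and with mesh tending to zero on compact sets. By martingale convergence, $\rho(J)/\mu(J)\to C(\lambda)$ for $\mu$-almost every $\lambda$, where $J$ is the cell containing $\lambda$. Since $g\preceq\Delta^{-1}$,
$$\sum_{J:\,\mu(J)>0}\mu(J)\,g\big(\rho(J)/\mu(J),\Delta\big)\to F(\Delta),$$
locally uniformly in $\Delta\succ0$.

Merge all $\mu$-null cells into a cell of smallest positive mass. This mass tends to zero, so the limit is unchanged, and the partitions become admissible. Now let $\delta\to0$ and refine the partition, and then let $T\to\infty$. By Lemma A.1, $R_T$ approaches $R_\star$.

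Given $\vartheta$, we thus have a countable list of routines, independent of the instance, whose limiting errors have infimum at most $\mathcal E(R_\star)$. List them, with repetitions, so that the $j$th has at most $j$ cells and steps. Evaluate the first $\lceil\log n\rceil$ routines on $\lceil\sqrt n\rceil$ held-out samples, treating each as a separate test point, and keep the best. By Hoeffding's inequality, this selection costs $o(1)$. Averaging over $\vartheta$ completes the proof. ∎

## C The lower bound: proof of Theorem 3.1(iii)

Until Section C.5, assume $\operatorname{tr}\nu\le C_0H$. Let $O$ be Haar, and write $\Omega=O\Sigma^{-1}O^T$ and $W=O\Sigma^{-1/2}\Theta$. Put $L(z,y)=p(z,y)/\varphi(z)$. Given $O$, a labeled sample has density $L(W^Tx,y)$ with respect to $\mathcal N(0,\Omega^{-1})$ times counting measure.

By Assumption 1, $L$ and $\nabla L$ grow at most exponentially, and $\nabla\log L$ grows at most linearly. Integration by parts gives
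$$\mathbb E\big[z\,\nabla\log L(z,y)^T\big]=-I+\mathbb E\,zz^T=0.\tag{C.1}$$

**Lemma C.1.** *Let $A$ be a fixed noncommutative polynomial in $\Omega$ and in matrices $f(\hat\Sigma)$, where each $f$ is continuous except for finitely many jumps in $(0,\infty)$. Then*
$$\|AW\|^2\le C_1\|A\|^2/d+o_P(1),\qquad C_1=C_0/\sigma_- .$$
*Consequently $\rho=C\mu$.*

**Proof.** We may fix $O$ and, by Lemma A.2(b), assume Gaussian rows. Suppose first that every $f$ is continuous. Round the eigenvalues of $\Sigma$ to a grid of mesh $\epsilon$ whose cell boundaries are not atoms of $H$, keeping $\Theta$ and the whitened data fixed. With probability tending to one, this changes $A$ and $W$ in operator norm by an amount that vanishes with $\epsilon$.

After rounding, the law of $X$ is invariant under rotations within each eigenspace of $\Omega$. We may therefore rotate the components of $W$ in these eigenspaces uniformly and independently of $X$. Components in $H$-null cells tend to zero. Every other eigenspace has a dimension $d'$ proportional to $d$, and its component has squared norm at most $(C_1+o(1))d'/d$. The quadratic form $\|AW\|^2$ concentrates around its conditional mean, which is at most $C_1\|A\|^2/d+o_P(1)$. Now let $\epsilon\to0$.

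To allow jumps, smooth each one in a short window and replace the factors one at a time, starting from the right. Each error is at most a constant times $\|\chi(\hat\Sigma)A'W\|$. Here $\chi$ is a continuous bump on the window and $A'$ involves only continuous functions. By the first case, this error is small when the window has small $\mu$-mass, and so is the change in $\|A\|/\sqrt d$. Since $\mu$ has no atoms in $(0,\infty)$, the inequality follows.

Taking $A=(\hat\Sigma f(\hat\Sigma))^{1/2}$ for continuous $f\ge0$ gives $\rho\ll\mu$. ∎

### C.1 Step I: Adding a pool of unlabeled samples

Let $\ell=\lceil\sqrt n\rceil$. Give the learner $2\ell$ additional points from $\mathcal N(0,\Omega^{-1})$, so that there are $N=n+2\ell$ rows. For the first $\tau$ of them, also reveal the response $z_i+\xi_i$, where $z_i=W^Tx_i$. The remaining $n_*=2\ell-\tau$ points form the *pool*, with feature matrix $X_*$ and latent matrix $Z_*=X_*W$.

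Call this law $\mathbb P_0$ and its posterior expectation $\langle\cdot\rangle_0$. A *replica* is an independent draw from the posterior. Jointly with the data, it has the same law as the true $O$.

Consider the expected posterior variance of the last latent vector, which is at most $r$. Revealing response $\tau+1$ lowers it by at least the variance explained by linear regression, and hence by at least
$$\mathbb E\,\frac{\|\mathrm{Cov}_0(z_{2\ell},z_{\tau+1})\|^2}{1+\operatorname{tr}\mathrm{Cov}_0(z_{\tau+1})}.$$
For some $\tau<\ell$ this quantity is at most $r/\ell$. Fix such a $\tau$.

By exchangeability and Gaussian moment bounds, the posterior covariance of any two distinct pool points then tends to zero in $L^2$. So the full posterior covariance $\mathcal C$ of $Z_*$ satisfies $\mathbb E\|\mathcal C\|^2=o(n_*^2)$. Put $\bar Z=\langle Z_*\rangle_0$ and $q_N=\bar Z^T\bar Z/n_*$. For two replicas we obtain, in probability,
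$$\frac{(Z_*^1)^TZ_*^1}{n_*}\to I,\qquad\frac{(Z_*^1-\bar Z)^T\bar Z}{n_*}\to0,\qquad\frac{(Z_*^1-\bar Z)^T(Z_*^2-\bar Z)}{n_*}\to0.\tag{C.2}$$

Single out one pool point $x_0$, and let $y_0$ be independent and uniform on $[k]$ under $\mathbb P_0$. Define $\mathbb P$ by
$$d\mathbb P/d\mathbb P_0=kL(z_0,y_0).$$
Under $\mathbb P$, the pair $(x_0,y_0)$ is a genuine test sample. The likelihood ratio is positive and has a fixed square-integrable law, so $\mathbb P$ and $\mathbb P_0$ are mutually contiguous. Additional data can only help, so every algorithm satisfies
$$\overline{\mathrm{Err}}\ge\mathbb E_0\min_{\hat y}\sum_yc(y,\hat y)\,\langle L(z_0,y)\rangle_0.\tag{C.3}$$

Let $\langle\cdot\rangle$ denote the posterior under $\mathbb P$ when $y_0$ is also revealed. It is symmetric in the $n+1$ labeled samples. Define $q_N^+$ like $q_N$, using $\langle\cdot\rangle$ and the pool without $x_0$. By Cauchy–Schwarz,
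$$\|\langle Z_*\rangle-\bar Z\|\le\|\mathcal C\|_{\rm op}^{1/2}\,\frac{\langle L(z_0,y_0)^2\rangle_0^{1/2}}{\langle L(z_0,y_0)\rangle_0}=o_P(\sqrt{n_*}).$$
Hence $q_N^+-q_N\to0$ in probability.

Let $S\in\mathbb R^{N\times r}$ collect the scores. Its row is $\nabla\log L(z_i,y_i)$ for a labeled sample, the response minus $z_i$ for a sample with a response, and zero otherwise. Define the matrix-valued measures
$$a_N(J)=\tfrac1NZ^T\mathbf 1_J(K)\langle Z\rangle,\qquad b_N(J)=\tfrac1NZ^T\mathbf 1_J(K)\langle S\rangle .$$
With probability tending to one, their variations on every set $J$ are at most a constant times $(\operatorname{tr}\rho_N(J))^{1/2}$, by Cauchy–Schwarz.

Along a subsequence of any given subsequence, $(q_N^+,a_N,b_N)$ therefore converges in law under $\mathbb P$ to some $(q,a,b)$. We have $0\preceq q\preceq I$ by (C.2), and $a,b\ll\operatorname{tr}\rho\ll\mu$. The convergence includes the masses of intervals, because $\rho$ has no atoms. Put $V=I-q$.

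### C.2 Step II: The cavity field is Gaussian

Fix a bounded continuous $f$, and put
$$\omega=\langle z_0\rangle_0,\qquad v=W^Tf(\hat\Sigma)x_0 .$$
The vector $v$ is the test row of $f(K)Z$. Exchangeability of the labeled rows bounds it in $L^2(\mathbb P)$. By contiguity it is also tight under $\mathbb P_0$.

Work under $\mathbb P_0$. Condition on $O$, on two replicas, on the data outside the pool, and on $X_*^TX_*$. This fixes $\hat\Sigma$, $q_N$ and the posterior, while $X_*$ remains invariant under left rotations. So $(z_0,z_0^1,z_0^2,\omega,v)$ is the projection of finitely many fixed vectors of $\mathbb R^{n_*}$ on a uniformly random direction. Along a further subsequence, it converges to a vector that is centered Gaussian given its random covariance. By (C.2), in this limit $\omega\sim\mathcal N(0,q)$, and the three differences $z_0-\omega$, $z_0^1-\omega$, $z_0^2-\omega$ are $\mathcal N(0,V)$, independent of each other and of $\omega$.

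For bounded continuous $\psi$, expanding the square with the two replicas gives
$$\langle\psi(z_0)\rangle_0-\mathbb E_\xi\,\psi\big(\omega+(I-q_N)_+^{1/2}\xi\big)\to0\quad\text{in probability}.\tag{C.4}$$
Since $z_0$ is exactly standard Gaussian under $\mathbb P_0$, truncation extends (C.4) to continuous $\psi$ of exponential growth.

Apply (C.4) to $L$, $zL$ and $\nabla L$, and change measure to $\mathbb P$. The change of measure affects only the law of $(z_0,y_0)$. Conditionally on the limiting covariance, we obtain the following limit:

- $(z,y)\sim p$ and $\omega=qz+(q-q^2)^{1/2}\xi$;
- $v=A_1z+A_2\omega+v'$ for some matrices $A_1,A_2$ and an independent centered Gaussian $v'$;
- $\langle z_0\rangle$ converges to $\hat z=\mathbb E[z\mid\omega,y]$;
- $\langle\nabla\log L(z_0,y_0)\rangle$ converges to $u=\mathbb E[\nabla\log L(z,y)\mid\omega,y]$.

The next expectations are conditional on that covariance. Put $M_q=\mathbb E(z-\hat z)(z-\hat z)^T$, which depends only on $q$. It has the same range as $V$, because $L>0$.

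We have $\mathbb E\,\omega(z-\hat z)^T=0$. Also $\mathbb E\,\omega u^T=0$, by (C.1). Hence the columns of $\mathbb E\,zu^T=\mathbb E(z-\omega)u^T$ lie in the range of $V$. We can therefore write $\mathbb E\,zu^T=M_q\Delta_q$ for a matrix $\Delta_q$ depending only on $q$. It follows that
$$\mathbb E\,vu^T=A_1M_q\Delta_q=\mathbb E\big[v(z-\hat z)^T\big]\Delta_q.\tag{C.5}$$

Now let $\chi$ be bounded and continuous. By exchangeability of the labeled rows,
$$\mathbb E\Big[\chi(q_N^+)\int f\,d(\rho_N-a_N)\Big]=\mathbb E\big[\chi(q_N^+)\,v\,(z_0-\langle z_0\rangle)^T\big]+o(1).$$
The $o(N)$ other rows are negligible by Cauchy–Schwarz. The analogous identity holds for $b_N$ and the posterior score. The products are uniformly integrable, since $v$ is bounded in $L^2$ and the other factors are bounded in $L^4$. Let $f$ run through a countable dense family. Then (C.5) gives
$$\mathbb E[b\mid q]=\big(\rho-\mathbb E[a\mid q]\big)\Delta_q,\qquad \big(\rho-\mathbb E[a\mid q]\big)(\mathbb R)=M_q.\tag{C.6}$$

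The measure $\rho-\mathbb E[a\mid q]$ is positive semidefinite. Indeed, $q_N^+$ is a function of the data, and the conditional mean of $(\rho_N-a_N)(J)$ given the data is $\langle(Z-\langle Z\rangle)^T\mathbf 1_J(K)(Z-\langle Z\rangle)\rangle/N$.

### C.3 Step III: Rotations inside spectral windows

**Lemma C.2.** *Almost surely, $a(d\lambda)=b(d\lambda)\,C(\lambda)$.*

**Proof.** *An exact identity.* The log-density of the posterior with respect to Haar measure is $-\frac N2\operatorname{tr}(\hat\Sigma\Omega)$ plus a function of $Z=XW$ whose gradient is $S$. Put $\Gamma=X^TS/N$, and use an eigenbasis $(e_i)$ of $\hat\Sigma$. Along the flow $O\mapsto\exp\big(t(e_ie_l^T-e_le_i^T)\big)O$, the derivative of the log-density is
$$N\big(\Gamma W^T-W\Gamma^T-[\hat\Sigma,\Omega]\big)_{il}.$$
For $l\ne i$, the derivative of row $l$ of $W$ is minus row $i$.

Let $J$ be an interval bounded away from zero, and let $\Pi=\mathbf 1_J(\hat\Sigma)$. Integrate row $l$ of $W$ by parts against Haar measure, and sum over the eigenvectors $e_l$ in the range of $\Pi$. This gives
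$$\frac{\operatorname{tr}\Pi-1}N\,\Pi\langle W\rangle=\Big\langle\Pi\Gamma\,(W^T\Pi W)-\Pi W\,(\Gamma^T\Pi W)-\Pi[\hat\Sigma,\Omega]\Pi W\Big\rangle.\tag{C.7}$$

*The limit $N\to\infty$.* By Lemma A.2(c), $\operatorname{tr}\Pi/N\to\mu(J)$ and $W^T\Pi W\to\int_J\lambda^{-1}d\rho$. Moreover,
$$\Gamma^T\Pi W=S^T\mathbf 1_J(K)Z/N\to0 .$$
To see this, note that $S^TZ/N\to0$ by (C.1). By Lemma A.2(a), the part of $\mathbf 1_J(K)Z$ orthogonal to $Z$ is uniformly oriented given $Z$ and $S$, so it also contributes $o_P(1)$.

These limits hold for a replica as well. The moments involved are bounded, so we may use the limits inside $\langle\cdot\rangle$. Multiply (C.7) on the left by the true $W^T\hat\Sigma$ to obtain
$$\mu(J)\,a_N(J)-\Big(\int_J\lambda\,db_N\Big)\Big(\int_J\lambda^{-1}d\rho\Big)=-W^T\hat\Sigma\,\Pi\,\big\langle[\hat\Sigma,\Omega]\Pi W\big\rangle+o_P(1).\tag{C.8}$$

*Summing over scales.* Let $\mathcal J_j$ consist of the dyadic intervals of length $2^{-j}$ contained in $[2^{-j},\lambda_{\max})$. Here $\lambda_{\max}$ is an integer exceeding the norm bound in Lemma A.2(c). Put
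$$D_j=\sum_{J\in\mathcal J_j}\mathbf 1_J(\hat\Sigma)\,[\hat\Sigma,\Omega]\,\mathbf 1_J(\hat\Sigma).$$
The $(i,l)$ entry of $D_j$ is either zero or $(\lambda_i-\lambda_l)\Omega_{il}$, and the second case requires $|\lambda_i-\lambda_l|\le2^{-j}$. Summing a geometric series for each entry gives the deterministic bound
$$\sum_{j\ge0}4^j\|D_j\|^2\le\tfrac43\|\Omega\|^2\le\frac{4d}{3\sigma_-^2}.\tag{C.9}$$

By Cauchy–Schwarz, the norms of the right-hand sides of (C.8), summed over $\mathcal J_j$, total at most $\|\hat\Sigma W\|\,\langle\|D_jW\|^2\rangle^{1/2}+o_P(1)$. Define
$$\varepsilon_j=\sum_{J\in\mathcal J_j}\Big\|\mu(J)\,a(J)-\Big(\int_J\lambda\,db\Big)\Big(\int_J\lambda^{-1}d\rho\Big)\Big\| .$$
Apply Lemma C.1 to a replica, with $A=D_j$ for each $j\le j_0$, and let $N\to\infty$. By (C.9), $\sum_{j\le j_0}4^j\varepsilon_j^2$ is almost surely bounded by a constant independent of $j_0$. Therefore $2^j\varepsilon_j\to0$.

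*Differentiation.* Let $J=J_j(\lambda)$ be the interval of $\mathcal J_j$ that contains $\lambda$. Then
$$2^j\varepsilon_j=\int_{\lambda\ge2^{-j}}2^j\mu(J)\,\Big\|\frac{a(J)}{\mu(J)}-\frac{\int_Jt\,b(dt)}{\mu(J)}\cdot\frac{\int_Jt^{-1}\rho(dt)}{\mu(J)}\Big\|\,\mu(d\lambda).$$
For $\mu$-almost every $\lambda>0$, the factor $2^j\mu(J)$ tends to the density of $\mu$, which is positive. By the differentiation theorem, the norm tends to $\big\|\frac{da}{d\mu}-\frac{db}{d\mu}C\big\|(\lambda)$. Fatou's lemma shows that this limit vanishes almost everywhere. Neither $a$ nor $b$ charges $\{0\}$, so the proof is complete. ∎

### C.4 Step IV: Closing the equations

Let $G(\lambda)\succeq0$ be the density of $\rho-\mathbb E[a\mid q]$ with respect to $\mu$. By (C.6) and Lemma C.2, $C-G=G\Delta_qC$. Thus
$$G\,(I+\Delta_qC)=C\quad\mu\text{-a.e.},\qquad\int G\,d\mu=M_q.\tag{C.10}$$
If $Vw=0$, then $w^TM_qw=0$. Hence $w^TG=0$ and $w^TC=0$ almost everywhere, which forces $w=0$ by (3.3). So $V\succ0$.

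Put $R=V^{-1}-I$. Then $V^{-1}\omega=Rz+R^{1/2}\xi$, so $M_q=M(R)$. Gaussian integration by parts gives $u=V^{-1}(\hat z-\omega)$. Therefore
$$\mathbb E\,zu^T=(I-M_q-q)V^{-1}=I-M_qV^{-1},\qquad \Delta_q=M_q^{-1}-V^{-1}=\Delta(R).$$
Now (C.10) reads $M(R)=F(\Delta(R))$, which is (3.5). By Lemma A.1, $R=R_\star$ almost surely.

By (C.4) and uniform integrability, the right-hand side of (C.3) converges to the Bayes cost of predicting $y$ from $\omega$. This cost is $\mathcal E(R_\star)$. The initial subsequence was arbitrary, so the first claim of (iii) is proved.

### C.5 Arbitrary profiles

Every profile is realized by some sequence of instances. To construct one, round $\nu$ to a slowly refining grid and give each grid point $r$ coordinates. On those coordinates, let the block of $\Theta$ be the square root of the corresponding mass of $\nu$. Take the other eigenvalues to be quantiles of $H$.

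Given $(H,\nu)$, put $H_j=(1-\frac1j)H+\frac1{jr}\operatorname{tr}\nu$. The bound just proved applies to each profile $(H_j,\nu)$. Denote the associated quantities by $m_j,C_j,F_j,R_j$.

Fix $\lambda>0$ with $\operatorname{Im}m(\lambda)>0$. The right-hand side of (3.2) for $H_j$ is a nonconstant analytic function $\zeta_j(m)$ on $\mathbb C^+$, and these functions converge locally uniformly to the one for $H$. By Hurwitz's theorem, there are $w_j\to m(\lambda)$ with $\zeta_j(w_j)=\lambda$. By the open mapping theorem and uniqueness in (3.2), $m_j(\lambda+i\epsilon)\to w_j$ as $\epsilon\downarrow0$. Hence $m_j(\lambda)\to m(\lambda)$ and $C_j(\lambda)\to C(\lambda)$.

Along any subsequence with $\Delta(R_j)\to\Delta_\infty$, Fatou's lemma gives $\liminf F_j(\Delta(R_j))\succeq F(\Delta_\infty)\succ0$ in the sense of quadratic forms. Thus the $R_j$ are bounded, and every limit point $R$ satisfies $R\preceq\Psi(\Delta(R))$. By Lemma A.1, $R\preceq R_\star$. Consequently $\liminf_j\mathcal E(R_j)\ge\mathcal E(R_\star)$.

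Let $j$ grow slowly enough with $n$. This gives a sequence of instances with profile $(H,\nu)$ along which the infimum of $\overline{\mathrm{Err}}$ over algorithms has lower limit at least $\mathcal E(R_\star)$. ∎

## D Proofs of the corollaries

### D.1 Proof of Corollary 3.2

The first claim follows from Theorem 3.1(ii), (iii) and compactness of the set of profiles. The instances constructed in Section C.5 keep their spectrum in $[\kappa^{-1},1]$.

*The spiked profile.* For $H=\delta_1$, (3.2) reads $\lambda m^2+(\lambda+1-\gamma)m+1=0$. On the bulk, $|m|^2=1/\lambda$ and $2\operatorname{Re}m=-(\lambda+1-\gamma)/\lambda$. So $\nu=\delta_sI$ gives
$$C(\lambda)=\frac{\lambda}{(1-s)\lambda+s\epsilon}\,I,\qquad\epsilon=s-1+\gamma.\tag{D.1}$$

Let $s=\max\{\kappa^{-1},1-\gamma\}$. Parametrize a scalar $\Delta>0$ by the increasing bijection
$$\Delta=\frac{\alpha\big(\gamma\alpha+\gamma-(1-s)^2\big)}{s^2+(1-\gamma)\alpha},\qquad\alpha>0,\quad s^2+(1-\gamma)\alpha>0 .$$
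If $\epsilon>0$, put $t_0=s\epsilon/(1-s+\Delta)$. Substitution in (3.2) shows that $m_0:=m(-t_0)=(\gamma\alpha+s(1-s))/(s\epsilon)$. Hence
$$F(\Delta)=\frac{1-t_0m_0}{1-s+\Delta}=\frac{s^2+(1-\gamma)\alpha}{(\alpha+s)^2},\qquad\Psi(\Delta)=\alpha .$$
If $\epsilon=0$, then $F(\Delta)=\gamma/(\gamma+\Delta)$, and the same expressions in $\alpha$ hold. Functional calculus gives (3.8). Also $F(0)=I$, so $\rho=C\mu$ for this profile.

By Lemma A.1, it remains to show that no other profile has a larger $F$ at the matrix $\Delta(R_\star)$ of the spiked profile.

*The case $\kappa(1-\gamma)\ge1$.* For every profile, $C$ vanishes outside a set of $\mu$-mass $\gamma$, and $\int C\,d\mu\preceq I$. Concavity in (A.2) gives $F(\Delta)\preceq\gamma\,g(I/\gamma,\Delta)$. By (D.1), the spiked profile attains equality.

*The remaining isotropic case.* Now $s=1/\kappa$, $\epsilon>0$, and $\Delta$ is scalar. For any profile and any bounded function $\psi$, (A.2) gives
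$$F(\Delta)\preceq\int\psi^2\,d\rho+\Delta^{-1}\Big(\int(1-\psi)^2\,d\mu\Big)I.\tag{D.2}$$
For the spiked profile, equality holds at $\psi=1/(1+\Delta C)$. By (D.1), this function equals $c_1+c_2/(m_0(\lambda+t_0))$ for some $c_1,c_2\ge0$.

For another profile, choose $m>0$ so that
$$\gamma\int\Big(\frac{\sigma m}{1+\sigma m}\Big)^2H(d\sigma)=D:=\gamma\Big(\frac{m_0}{1+m_0}\Big)^2 .$$
Since $\sigma\le1$, we have $m\ge m_0$. By Cauchy–Schwarz,
$$\gamma\int\frac{\sigma m}{1+\sigma m}\,dH\le\frac{\gamma m_0}{1+m_0}=1-t_0m_0<1 .$$
So (3.2) gives $m=m(-t)$ for some $t>0$.

Take $\psi=c_1+c_2/(m(\lambda+t))$. By (3.2), (A.3) and their derivatives, the right-hand side of (D.2) equals
$$\int\Big[c_1^2+\frac{2c_1c_2}{1+\sigma m}+\frac{c_2^2}{(1-D)(1+\sigma m)^2}\Big]\nu(d\sigma)+\frac1\Delta\Big[(1-c_1)^2-2(1-c_1)c_2+\frac{c_2^2}{1-D}\Big]I .$$
Since $\sigma m\ge sm_0$, this is at most its value for the spiked profile. ∎

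### D.2 Proof of Corollary 5.1

For $\theta<1$, treat a missing label as an additional class $*$. The new label model has density $(1-\theta)\varphi(z)$ on this class and $\theta p(z,y)$ on the others. It satisfies Assumption 1, and its error matrix is $\theta M(R)+(1-\theta)(I+R)^{-1}$. The ratio of dimension to sample size is $\theta\gamma$.

Assign cost zero to the class $*$ and cost $c/\theta$ to the others. Then $\mathrm{Err}$ and $\mathcal E$ coincide with those of the original problem, so Theorem 3.1 and Corollary 3.2 apply. With $s=1-\theta\gamma$, equation (3.8) becomes
$$\theta M(R)+(1-\theta)(I+R)^{-1}=s\,(R+sI)^{-1},$$
which rearranges to (5.1). ∎
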